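# Which Fault Is to Blame When Causes Are Hidden?

Claude

*Autonomous unpublished manuscript*

## Function/Law Attribution under Arbitrary Latent Confounding

**Abstract.** After an alarm, an operator needs to know how much of the score change came from each altered equation and each altered noise source. Takada and Shingaki (2026) formalize this report as a Shapley game over hybrid structural causal models (SCMs) with independent disturbances. We determine when the report is identified under hidden confounding, from one reference and one incident distribution. The additive confounder has an arbitrary light-tailed joint law, common to both regimes. Every structural function and every private noise law may change, at unknown locations. Given the causal order and a generic nondegeneracy condition, the report is identified if and only if every faulty node before the last changes its noise law by more than a translation. Otherwise, some attribution can take any real value. The criterion extends exactly to linear prior restrictions on the changes. It covers linear SCMs, and nonlinear additive SCMs whose noises contain a Gaussian component. For analyses based on means and covariances, we obtain a necessary and sufficient matching condition. For linear SCMs we also give an exact polynomial-time algorithm and recover sparse incidents from \(O(\log^2 d)\) samples. Finally, under generic confounding, we identify the attribution values with unknown order and feedback loops.

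## 1 Introduction

The sensors of an industrial plant share causes that nobody records, such as ambient temperature, feedstock quality and load. When one component fails, these hidden causes make the fitted equations of healthy components change as well. A diagnosis that reads those changes literally sends the repair to the wrong place.

The diagnostic target here is the function/law report of Takada and Shingaki (2026). It compares hybrid systems in which some functions and noise laws have their incident values and the others have their reference values. Only two of these \(4^d\) systems are observed. With independent disturbances, nodewise regression supplies the rest. With confounding, a single regime of a linear system does not determine even one causal coefficient. Takada and Shingaki accordingly leave confounding and cycles outside their scope.

Existing methods do not close this gap. Root-cause methods that allow confounding return candidate sets of nodes, without quantifying their contributions. Multi-environment methods recover confounded coefficients by assuming that those coefficients are the same in every regime. During an incident, that is the assumption under investigation.

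Our starting point is a different invariance. If the hidden causes keep their law, then the cross-cumulants of the true residuals agree across regimes, even when every equation has changed. We classify all models that share this invariance. They differ by one triangular matrix, and a node whose noise changes shape forces the corresponding column of that matrix to be trivial. The faults therefore identify the part of the system that their own attribution needs.

Our contributions are:

- **A complete identification criterion.** Theorem 3.3 gives a necessary and sufficient condition at every nondegenerate model. It requires no sparsity, instrument or invariant observed mechanism.
- **Second moments, unknown order and feedback.** Theorem 3.5 characterizes the change patterns for which two moments suffice whatever the confounding graph. Theorem 3.6 removes the order and acyclicity assumptions.
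- **Exact computation and scarce-incident estimation.** Three moments give the exact report in \(O(d^5)\) operations. For sparse incidents and low-rank scores, the error is \(O(\sqrt{\log d/n})\).

## 2 Causal Score Attribution with Hidden Causes

**Regimes and model classes.** In the reference regime \(r=0\) and the incident regime \(r=1\),

\[
x_j=f_j^{(r)}(x_{<j})+u_j+\varepsilon_j^{(r)},\qquad \varepsilon_j^{(r)}\sim Q_j^{(r)},\qquad j\in[d].\tag{1}
\]

The private noises are independent of each other and of \(u\). The hidden vector \(u\) has the same law in both regimes, and its coordinates may be dependent in any way. All these variables have finite moment generating functions near zero. The functions are continuous with \(f_j^{(r)}(0)=0\), so location belongs to the noise law.

We consider two classes.

- In the *linear class*, the functions are linear and the laws \(Q_j^{(r)}\) are otherwise unrestricted.
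- In the *nonlinear class*, the functions are otherwise unrestricted, and each \(Q_j^{(r)}\) is the convolution of some law with a Gaussian of positive, unknown variance.

Write \(R^{(r)}(x)=x-f^{(r)}(x)\) for the residual map, which is a homeomorphism of \(\mathbb R^d\). The residual \(e^{(r)}=u+\varepsilon^{(r)}\) has cumulant generating function \(K^{(r)}\), covariance \(\Omega^{(r)}\) and third cumulant tensor \(C^{(r)}\). Near zero,

\[
K^{(1)}(s)-K^{(0)}(s)=\sum_j\psi_j(s_j),\tag{2}
\]

where \(\psi_j\) is the change in the cumulant generating function of \(\varepsilon_j\). Its first three derivatives at zero are denoted by \(m_j,\delta_j,\gamma_j\). They are the changes in mean, variance and third cumulant.

**Players and estimand.** Player \(\mathtt F_j\) switches \(f_j^{(0)}\) to \(f_j^{(1)}\), and player \(\mathtt Q_j\) switches \(Q_j^{(0)}\) to \(Q_j^{(1)}\). A coalition \(U\) defines a hybrid of the form (1), with the law of \(u\) retained. For a score \(\tau\) with finite hybrid expectations, the report \(\Phi\) is the Shapley vector (Shapley, 1953) of the game \(U\mapsto\mathbb E_U\tau(x)\). When \(u=0\), this is the population report of Takada and Shingaki (2026). A *quadratic score* is \(\tau(x)=x^\top Wx+z^\top x\), with \(W\) symmetric.

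**Faults and drifts.** Put \(D_j=f_j^{(1)}-f_j^{(0)}\). The *drift* of node \(j\) is the function

\[
\Delta_j(x_{<j})=D_j(x_{<j})+m_j .
\]

A node is a *fault* if its function or law changes. A fault is *reshaping* if \(Q_j^{(1)}\) is not a translate of \(Q_j^{(0)}\), or equivalently if \(\psi_j\) is not linear. Any variance change is reshaping. The remaining faults are *rigid*, and they have \(\Delta_j\ne0\). Either kind may include an arbitrary function change.

**Rival explanations.** Prior knowledge is described by linear spaces \(\mathcal D_j\) of functions of \(x_{<j}\), with \(\Delta_j\in\mathcal D_j\). The default is no restriction. A known parent set restricts \(\mathcal D_j\) to functions of those parents.

A *rival* is a model in the same class, with the same two observed laws, whose drifts lie in these spaces. Tildes denote its quantities. The report is *identified* if every rival has the same \(\Phi\) for every score.

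**Relation to causal attribution and confounded identification.** Causal change attribution (Budhathoki et al., 2021), its multiply robust estimator (Quintas-Martinez et al., 2024) and the function/law game all use a Markov factorization over the observed variables. Jaber et al. (2020) and Rahman et al. (2026) allow confounding and study which nodes could have changed. Saengkyongam and Silva (2020) and Jeunen et al. (2022) combine or separate confounded interventions, using several regimes with known hard interventions.

The closest identification results exploit heterogeneity across regimes. They include identification through heteroskedasticity (Rigobon, 2003), backShift and causal Dantzig (Rothenhäusler et al., 2015, 2019), and the work of Kivva et al. (2025), Schur et al. (2026) and Xu et al. (2026). Some allow changes in confounding that we exclude, but all hold the target causal coefficients fixed. Our estimating equations extend the inner-product invariance of causal Dantzig to higher cumulants, with separate coefficients in each regime.

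Single-regime results instead restrict the confounder, for example to independent linear factors (Hoyer et al., 2008; Lewbel et al., 2024) or to a Gaussian law (Li et al., 2024).

**Why confounding matters.** Let \(x_1=h+\varepsilon_1\) and \(x_2=h+\varepsilon_2\), with independent, centered, unit-variance terms. Suppose the incident raises the variance of \(\varepsilon_1\) to 3. For \(\tau=x_2^2\), every true attribution is zero. Nodewise regression sees the slope fall from \(1/2\) to \(1/4\) and reports

\[
(\Phi_{\mathtt Q_1},\Phi_{\mathtt F_2},\Phi_{\mathtt Q_2})=(5/16,\,-9/16,\,1/4).
\]

Its largest entry in magnitude belongs to an edge that does not exist. More data do not remove this error.

## 3 Exact Identification Criteria

**Nondegeneracy.** A subscript \([j]\) refers to the first \(j\) residuals.

**Assumption 3.1 (Nondegeneracy (N)).** For every \(j<d\) and \(\ell^0,\ell^1\in\mathbb R^j\), if
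\[
\ell^1\cdot\nabla K^{(1)}_{[j]}-\ell^0\cdot\nabla K^{(0)}_{[j]}
\]
is constant near zero, then \(\ell^0=\ell^1\).

Differentiating at zero shows that (N) follows from a three-moment rank condition, which we call (N3):

\[
\Omega^{(1)}_{[j]}\ell^1=\Omega^{(0)}_{[j]}\ell^0
\quad\text{and}\quad
C^{(1)}_{[j]}(\ell^1,\cdot,\cdot)=C^{(0)}_{[j]}(\ell^0,\cdot,\cdot)
\quad\Longrightarrow\quad \ell^0=\ell^1.\tag{3}
\]

Condition (N) plays the role of non-Gaussianity. It excludes no particular graph or confounder.

**Proposition 3.2 (Nondegeneracy is generic).** *Fix any reference model with nonsingular \(\Omega^{(0)}\), and fix the set of reshaping faults.*

1. *For any variance changes, (N3) holds for Lebesgue-almost every choice of the \(\gamma_c\) at these faults.*
2. *If these faults rescale private noises with nonzero third cumulants, (N3) holds for almost every choice of scale factors.*
3. *If every \(\psi_j\) has degree at most two, (N) holds whenever no nonzero linear combination of \(e^{(0)}\) is Gaussian.*

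**The main criterion.** Call a unit lower-triangular matrix a *shear*. A shear *fixes* \(c\) if its \(c\)th column is the unit vector \(\mathbf i_c\).

**Theorem 3.3 (Identification under arbitrary confounding).** *Consider a model in either class that satisfies (N).*

1. *Every rival has \(\tilde R^{(r)}=LR^{(r)}\) for \(r=0,1\), with one shear \(L\) that fixes every reshaping fault. It has the same reshaping faults, and \(\tilde\Delta=L\Delta\).*
2. *The report is identified if and only if*
\[
\mathcal D_j\cap\operatorname{span}\{\Delta_c: c<j\text{ is a rigid fault}\}=\{0\}\qquad\text{for every }j.\tag{4}
\]
*Under (4), all \(4^d\) hybrid laws are identified.*
3. *If (4) fails at \(j\), there is a score for which \(\tilde\Phi_{\mathtt F_j}+\tilde\Phi_{\mathtt Q_j}\) takes every real value over the rivals. In the linear class this score is quadratic.*

**Corollary 3.4 (No prior knowledge).** *Assume (N), and leave the drifts unrestricted.*

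1. *The report is identified if and only if none of the nodes \(1,\dots,d-1\) is a rigid fault.*
2. *If all of these nodes are reshaping faults, then \(f^{(0)}\) and \(f^{(1)}\) are both identified.*
3. *If the drifts of the rigid faults are linearly independent, every rival's fault set contains the true one.*

There is thus a single obstruction. The downstream effect of a rigid fault can be reinterpreted as a proportional drift in a later equation. A change of noise shape prevents this, because it reveals how the faulty node is transmitted.

Prior knowledge can prevent it too. In a linear model with known parents, (4) holds if each rigid fault changes the coefficient of a variable that is a parent of no later node. Part 3 of the corollary shows that faults can often be located even when their contributions cannot be determined.

**Second-order identification.** Gaussian disturbances with changing variances can violate (N). An analyst may also prefer to rely only on means and covariances. The obstruction is then combinatorial.

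Work in the linear class. A *change pattern* gives each node a set \(P_j\subseteq\{0,\dots,j\}\):

- The element \(0\) permits a mean change.
- An element \(1\le i<j\) permits a change in the coefficient of \(x_i\).
- The element \(j\) permits a variance change.

Put \(S=\{j:P_j\neq\emptyset\}\) and \(\delta^\pm=\max(\pm\delta,0)\). A *skeleton* sets to zero any chosen reference slopes, reference residual means and off-diagonal entries of \(\Omega^{(0)}\). It can encode any directed and confounding graphs compatible with the order. The remaining reference parameters and the permitted changes range over the open set \(\Omega^{(0)}\succ\operatorname{Diag}(\delta^-)\).

A pattern is *safe* if the following holds for every skeleton and almost every parameter. All linear models that respect the pattern and reproduce the observed means and covariances agree on \(\Phi\) for every quadratic score. These competing models need not respect the skeleton.

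**Theorem 3.5 (Matching criterion).** *A pattern is safe if and only if, for every \(j\), the sets*
\[
P_c\setminus P_j,\qquad c\in S,\ c<j,\tag{5}
\]
*have distinct representatives. For an unsafe pattern, some skeleton has a positive-measure set of Gaussian models whose reports are not determined even by the pattern and the two full laws.*

Any number of variance changes is safe, with or without mean changes at the same nodes. Two pure mean changes are unsafe. The pattern \(P_1=\{1\}\), \(P_2=\{1,2\}\) is also unsafe, although both faults are reshaping. Hence (N) cannot be dropped from Theorem 3.3.

**Unknown order and feedback.** Now let \(R^{(r)}x=u+\varepsilon^{(r)}\), where the matrices \(R^{(r)}\) have unit diagonal and all hybrid matrices are invertible. We call this a *general linear model*. The *signature* \(a_c\) of node \(c\) is the \(c\)th column of \((R^{(0)})^{-1}\). Let \(\Sigma^{(r)}\) and \(\Gamma^{(r)}\) be the covariance and third cumulant of the observed \(x\).

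**Theorem 3.6 (Attribution without a graph).** *Suppose a general linear model has \(k\) faults, each with \(\gamma_c\ne0\), and*
\[
\operatorname{rank}\Gamma^{(1)}(v,\cdot,\cdot)>4k\qquad\text{for all }v\ne0.\tag{6}
\]
*Every general linear model with at most \(k\) faults and the same observed laws has exactly \(k\) faults. After they are relabeled, it has proportional signatures, the same hybrid laws and the same report.*

*If \(d>8k\), condition (6) holds for almost every third cumulant of \(u\).*

Each fault is described here by its signature. Naming the node requires side information: given an order, it is the first nonzero coordinate of the signature. Condition (6) requires rich confounding, which supplies the instruments that replace the order.

## 4 Exact Computation and Scarce-Incident Estimation

This section concerns ordered linear models and quadratic scores.

**Joint residualization.** Algorithm 1 (Supplement A) fits the two regimes together. It chooses each pair of equations so that the cross-cumulants with earlier residuals agree across regimes. This is a linear system.

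**Theorem 4.1 (Exact computation).** *Assume (N3) and (4), with each \(\mathcal D_j\) given by linear equations. Suppose \((\delta_c,\gamma_c)\neq0\) at every reshaping fault. From the observed moments of order at most three, Algorithm 1 returns \(\Phi\) exactly in \(O(d^5)\) arithmetic operations.*

**Sparse incidents.** Let \(I\) consist of the faults and the variables whose coefficients change. Because confounding is unrestricted, the linear class is closed under marginalization. For every \(J\supseteq I\), the subvector \(x_J\) follows a model \(M_J\) with the same faults, constructed in Lemma B.4. This reduces estimation to small subsystems, however dense the full system is.

**Assumption 4.2 (The class \(\mathcal M(s,b)\)).**

1. \(|I|\le s\).
2. In both regimes, every unit-norm linear form of \(x\) has sub-Gaussian norm at most \(b\).
3. At every fault, \(\|a_c\|_2,\|D_c\|_2\le b\) and \(|\delta_c|+|\gamma_c|\ge1/b\).
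4. For every \(J\supseteq I\) with \(|J|\le2s\), and every initial segment of the residuals of \(M_J\), all \(\ell^0,\ell^1\) satisfy
\[
\|\ell^1-\ell^0\|_2\le b\|\Omega^{(1)}\ell^1-\Omega^{(0)}\ell^0\|_2
+b\|C^{(1)}(\ell^1,\cdot,\cdot)-C^{(0)}(\ell^0,\cdot,\cdot)\|_{\rm F}.
\]

The last condition is a quantitative form of (N3).

To define the estimator, let \(w_1,\dots,w_d\) be orthonormal eigenvectors of \(W\). Let \(w_{d+1}\) be a unit vector with \(z=\|z\|_2w_{d+1}\). Compute the empirical mixed moments, up to order three, of the variables \(x_i\) and \(w_i^\top x\). Choose any model in \(\mathcal M(s,b)\) that matches them in both regimes within
\[
\eta=c_0\sqrt{\log(2d)/n},
\]
and let \(\widehat\Phi\) be its report.

**Theorem 4.3 (Attribution error).** *There are constants \(c_0,c_1,c_2\), depending only on \((s,b)\), with the following property. Suppose the true model is in \(\mathcal M(s,b)\), and each regime supplies at least \(n\ge c_1\log^2(2d)\) independent observations. With probability at least \(1-1/d\), the fitted model exists, has the correct fault set, and satisfies*
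\[
\|\widehat\Phi-\Phi\|_1\le c_2\,(\|W\|_*+\|z\|_2)\sqrt{\frac{\log(2d)}{n}},
\]
*where \(\|\cdot\|_*\) is the nuclear norm.*

For a monitor of fixed rank and bounded weights, the dimension enters only logarithmically. Signs and rankings are recovered whenever the corresponding gaps exceed twice this bound.

## 5 Conclusion and Limitations

Function/law attribution requires neither causal sufficiency nor an invariant observed mechanism. In nondegenerate models, its only obstruction is the one described by (4).

The confounder must enter additively and keep its law. If it could change freely, it could absorb the whole incident. The nonlinear result concerns population laws, and we give no rate for it. Theorem 3.5 takes the change pattern as given. For the estimator of Theorem 4.3, we claim neither an optimal rate nor an efficient implementation. The paper reports no experiments.

---

# Supplementary Material

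**Appendix organization.** Appendix A states the algorithm. Appendix B proves the common lemmas, then the identification results, and finally the computation and estimation guarantees.

## A Algorithm and Implementation Details

**Algorithm 1: Exact attribution by joint residualization**

*Input:* moments of order at most three in both regimes, the order, the spaces \(\mathcal D_j\), and \((W,z)\).

1. For \(j=1,\dots,d\), define \(\tilde e_j^{(r)}=x_j-\beta^r\cdot\tilde e_{<j}^{(r)}\), regarded as a linear function of \(x\). Choose any \((\beta^0,\beta^1)\) such that:
   - \(\operatorname{Cov}(\tilde e_j,\tilde e_i)\) and \(\operatorname{cum}(\tilde e_j,\tilde e_i,\tilde e_{i'})\) agree across regimes for all \(i,i'<j\);
   - the drift \(\tilde e^{(0)}_j(x)-\tilde e^{(1)}_j(x)+\mathbb E_1\tilde e_j^{(1)}-\mathbb E_0\tilde e_j^{(0)}\) lies in \(\mathcal D_j\).
2. Compute the residual means, the covariance \(\tilde\Omega^{(0)}\) and the variance changes \(\tilde\delta\). Factor \(\tilde\Omega^{(0)}-\operatorname{Diag}(\tilde\delta^-)=\Lambda\operatorname{Diag}(\nu)\Lambda^\top\) with \(\nu\geq0\).
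3. Form a linear SCM with the fitted slopes and residual means. Add \(d\) independent, centered, unchanged roots with variances \(\nu\) and loadings \(\Lambda\). Give the original nodes private variances \(\tilde\delta^-\) in regime 0 and \(\tilde\delta^+\) in regime 1.
4. Return the function/law Shapley vector of this augmented SCM.

Step 4 uses Corollary 3.2 of Takada and Shingaki (2026). For an ordered linear SCM with independent disturbances and a quadratic score, it computes the full vector from the endpoint slopes, means and variances in \(O(d^4)\) operations.

## B Proofs and Technical Lemmas

### B.1 Shears and node totals

**Lemma B.1 (Harmless shears).** *Suppose two models have the same observed laws, and \(\tilde R^{(r)}=LR^{(r)}\) for one shear \(L\) that fixes every fault of the first model. Then their hybrid laws agree.*

*For linear models, suppose instead that the observed means and covariances agree, and that \(L\) fixes every \(c\) with \((\Delta_c,\delta_c)\neq0\). Then the hybrid means and covariances agree.*

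*Proof.* The hybrid \(U\) has residual map and residual cumulant function
\[
R^U=R^{(0)}-\sum_{\mathtt F_c\in U}\mathbf i_cD_c,\qquad
K^U(s)=K^{(0)}(s)+\sum_{\mathtt Q_c\in U}\psi_c(s_c).\tag{7}
\]
We have \(\tilde D=\tilde R^{(0)}-\tilde R^{(1)}=LD=D\). Also \(\tilde K^{(r)}(s)=K^{(r)}(L^\top s)\), and \((L^\top s)_c=s_c\) at every fault. Thus (2) gives \(\tilde\psi_j=\psi_j\).

It follows that \(\tilde R^U=LR^U\) and \(\tilde K^U(s)=K^U(L^\top s)\). A moment generating function near zero determines the law, so the two hybrids generate the same \(x\). For the second statement, truncate the cumulant functions at order two. ∎

Let \(\bar{\mathbb E}\) denote the following mixture of hybrid expectations: draw \(p\) uniformly from \([0,1]\), and switch each player independently with probability \(p\). The reference model has positive weight in this mixture.

**Lemma B.2 (Node total).** *For \(\tau(x)=x_j\,w(x_{<j})\), whenever the terms are integrable,*
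\[
\Phi_{\mathtt F_j}+\Phi_{\mathtt Q_j}=\bar{\mathbb E}[\Delta_jw].
\]

*Proof.* The joint law of \((u,x_{<j})\) depends only on players at earlier nodes, and \(\varepsilon_j\) is independent of it. The marginal contributions of \(\mathtt F_j\) and \(\mathtt Q_j\) to a coalition \(U\) are therefore \(\mathbb E_U[D_jw]\) and \(m_j\mathbb E_U[w]\). By Owen's (1972) formula, a Shapley value is the expected marginal contribution under the mixture above. Add the two values. ∎

### B.2 Reduction to a shear in each regime

**Lemma B.3.** *In either class, every rival satisfies \(\tilde R^{(r)}=L^{(r)}R^{(r)}\) for some shears \(L^{(0)},L^{(1)}\).*

This lemma treats each regime separately and leaves the report undetermined. Its proof uses the entire-function method familiar from Cramér's (1936) decomposition theorem.

*Proof.* The linear case is immediate. In the nonlinear case, fix a regime and put \(\Psi=\tilde R\circ R^{-1}\). Then \(\Psi(e)\) has the law of \(\tilde e\). Moreover \(\Psi_j(y)=y_j+g(y_{<j})\), with \(g\) continuous and \(g(0)=0\). The first coordinate of \(\Psi\) is the identity. Assume inductively that \(\Psi_{<j}\) is a shear \(L\). We show that \(g\) is linear.

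Write \(e_{<j}=\xi+N\), where \(N\) is a nondegenerate Gaussian vector independent of \((\xi,e_j)\), with density \(\varphi\). For real \(t\), the complex measure \(B\mapsto\mathbb E[\exp(ite_j)\mathbf 1\{e_{<j}\in B\}]\) has density
\[
p(y,t)=\mathbb E[\exp(ite_j)\,\varphi(y-\xi)].
\]
This function is entire in \(y\), and \(|p(y,t)|\le A\exp(A\|\operatorname{Im}y\|^2)\) for a constant \(A\) independent of \(t\). The analogous function \(\tilde p\) for \((L^{-1}\tilde e_{<j},\tilde e_j)\) has the same properties. Equality in law and continuity give
\[
\tilde p(y,t)=\exp\{itg(y)\}\,p(y,t)\qquad\text{for all real }y,t.\tag{8}
\]

Restrict to a real line \(y=y_0+\zeta v\), and regard these as functions of \(\zeta\). Differentiating (8) at \(t=0\) gives
\[
g(\zeta)=\frac{\partial_t\tilde p(\zeta,0)-\partial_tp(\zeta,0)}{i\,p(\zeta,0)}.
\]
The numerator and denominator are entire, and \(p(\zeta,0)>0\) for real \(\zeta\). Thus \(g\) extends meromorphically to \(\mathbb C\), and (8) holds away from its poles.

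The function \(t\mapsto p(0,t)\) is real analytic, because \(e_j\) has an exponential moment. It is nonzero at \(t=0\), hence at arbitrarily large \(t>0\). Fix such a \(t\). A pole of \(g\) would be an essential singularity of \(\exp(itg)=\tilde p/p\), which is meromorphic. So \(g\) is entire.

Let \(\langle\cdot\rangle_\rho\) be the mean over \(|\zeta|=\rho\). Jensen's formula gives \(\langle\log|p|\rangle_\rho\ge\log|p(0,t)|\). With the growth bound, this yields
\[
\big\langle\,|\log|p||\,\big\rangle_\rho\le A'\rho^2+A_t,
\]
where \(A'\) is independent of \(t\). The same holds for \(\tilde p\). Since \(t\operatorname{Im}g=\log|p|-\log|\tilde p|\), the Taylor coefficients of \(g\) obey
\[
|g_n|\rho^n\le2\langle|\operatorname{Im}g|\rangle_\rho\le4(A'\rho^2+A_t)/t,\qquad n\ge1.
\]
Letting \(\rho\to\infty\) gives \(g_n=0\) for \(n\ge3\) and \(|g_2|\le4A'/t\). Letting \(t\to\infty\) gives \(g_2=0\). So \(g\) is affine on every line. Since \(g(0)=0\), it is linear. ∎

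### B.3 Proof of Theorem 3.3 and Corollary 3.4

*Classification of rivals.* Lemma B.3 and identity (2) for the rival give
\[
K^{(1)}(L^{(1)\top}s)-K^{(0)}(L^{(0)\top}s)=\sum_j\tilde\psi_j(s_j).\tag{9}
\]
Assume inductively that the leading \((j-1)\times(j-1)\) blocks of the two shears equal a common block \(L_*\). Let \(\ell^r\) contain the first \(j-1\) entries of row \(j\) of \(L^{(r)}\).

Take \(s=(\sigma,t,0,\dots,0)\) with \(\sigma\in\mathbb R^{j-1}\). Then \(L^{(r)\top}s=(L_*^\top\sigma+t\ell^r,t,0,\dots,0)\). Differentiate (9) at \(t=0\), using (2) for the derivative in coordinate \(j\):
\[
\ell^1\cdot\nabla K^{(1)}_{[j-1]}(L_*^\top\sigma)-\ell^0\cdot\nabla K^{(0)}_{[j-1]}(L_*^\top\sigma)=\tilde m_j-m_j .
\]
Since \(L_*\) is invertible, (N) gives \(\ell^0=\ell^1=:\ell\). The identity now says that \(\sum_{c<j}\ell_c\psi_c'(s_c)\) is constant near zero. The variables \(s_c\) vary separately, so \(\ell_c=0\) at every reshaping fault. This completes the induction.

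Call the common shear \(L\). The left side of (9) equals \(\sum_c\psi_c((L^\top s)_c)\). Each reshaping term is \(\psi_c(s_c)\), and all other terms are linear. Hence each \(\tilde\psi_j-\psi_j\) is linear, and \(\tilde m=Lm\). Together with \(\tilde D=LD\), this proves part 1.

*Sufficiency of (4).* Since \(\Delta_c\in\mathcal D_c\), condition (4) at each rigid fault shows that the rigid drifts are linearly independent. For any rival,
\[
\sum_{c<j\text{ rigid}}L_{jc}\Delta_c=\tilde\Delta_j-\Delta_j\in\mathcal D_j.
\]
By (4) this sum vanishes, so each of its coefficients is zero. Thus \(L\) fixes every fault, and Lemma B.1 applies.

*Necessity, and part 3.* Suppose that
\[
0\neq h=\sum_{c<j\text{ rigid}}\lambda_c\Delta_c\in\mathcal D_j.
\]
Extend \(\lambda\) by zeros. For \(t\in\mathbb R\), put \(L=\mathrm{Id}+t\,\mathbf i_j\lambda^\top\) and \(\tilde R^{(r)}=LR^{(r)}\). We check that \(Le^{(r)}\) has the form required by (1).

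At a rigid fault we may write \(\varepsilon_c^{(r)}=\varepsilon_c^{(0)}+rm_c\). For each rigid \(c<j\), absorb \(\varepsilon_c^{(0)}\) into \(u\), leaving the constant private term \(rm_c\). Now set \(\tilde u=Lu\) and \(\tilde\varepsilon^{(r)}=L\varepsilon^{(r)}\). The second operation only adds a constant to coordinate \(j\), so the private noises remain independent.

In the nonlinear class, first move a small common \(N(0,\sigma^2\mathrm{Id})\) component from the private noises into \(u\). Then \(\tilde u\) has a Gaussian component with covariance \(\sigma^2LL^\top\succ0\), from which a smaller isotropic component can be moved back.

We have constructed a rival with \(\tilde\Delta_j=\Delta_j+th\). Its other drifts and its hybrid laws of \(x_{<j}\) are unchanged. By Lemma B.2, the score \(x_jw(x_{<j})\) gives
\[
\tilde\Phi_{\mathtt F_j}+\tilde\Phi_{\mathtt Q_j}=\Phi_{\mathtt F_j}+\Phi_{\mathtt Q_j}+t\,\bar{\mathbb E}[hw].
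\]
It remains to choose \(w\) with \(\bar{\mathbb E}[hw]>0\).

- In the linear class take \(w=h\), so the score is quadratic. Condition (N) with \(\ell^1=0\) makes the reference covariance of \(x_{<j}\) nonsingular. Hence \(\bar{\mathbb E}[h^2]>0\).
- In the nonlinear class take \(w=h\chi\), where \(\chi\ge0\) is continuous, compactly supported, and positive at a point where \(h\ne0\). All terms are integrable and the reference density is positive, so \(\bar{\mathbb E}[hw]>0\).

As \(t\) varies, the node total takes every real value. ∎

*Proof of Corollary 3.4.* Without restrictions, \(\mathcal D_d\) contains every earlier drift, which gives part 1. For part 2, a shear that fixes \(1,\dots,d-1\) is the identity. For part 3, reshaping faults are common to all rivals. At a rigid fault, \(\tilde\Delta_c\) is \(\Delta_c\) plus a combination of earlier rigid drifts, so it is nonzero. ∎

### B.4 Proof of Proposition 3.2

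Fix an initial segment. Put \(\ell=\ell^1\) and \(\theta=\ell^1-\ell^0\). The equations in (3) imply
\[
\Omega^{(0)}\theta+\operatorname{Diag}(\delta)\ell=0,\qquad C^{(0)}(\theta,\mathbf i_c,\mathbf i_c)+\gamma_c\ell_c=0.
\]
Eliminate \(\theta\). On the reshaping coordinates, \(\ell\) is annihilated by
\[
\operatorname{Diag}(\gamma)-N\operatorname{Diag}(\delta),
\]
where \(N\) depends only on the reference model. If this matrix is invertible, then \(\operatorname{Diag}(\delta)\ell=0\), and hence \(\theta=0\).

Its determinant contains the monomial \(\prod_c\gamma_c\) with coefficient one. This proves part 1. Under rescaling by factors \(\sigma_c\), each \(\gamma_c\) is a nonzero multiple of \(\sigma_c^3-1\), and each \(\delta_c\) is a multiple of \(\sigma_c^2-1\). The coefficient of \(\prod_c\sigma_c^3\) is therefore nonzero, which proves part 2.

For part 3, the premise of (N) and identity (2) make \(\theta\cdot\nabla K^{(0)}\) affine. Then \(t\mapsto K^{(0)}(t\theta)\) is quadratic, so \(\theta\cdot e^{(0)}\) is Gaussian. Hence \(\theta=0\). ∎

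### B.5 Proof of Theorem 3.5

Identify affine functions with their coefficient vectors, using \(x_0=1\). Let \(\bar R^{(r)}=R^{(r)}-\mathbb Ee^{(r)}\), so that \(\Delta=\bar R^{(0)}-\bar R^{(1)}\).

*Sufficiency.* A competing model has \(\tilde R^{(r)}=L^{(r)}R^{(r)}\). Assume inductively that the leading \((j-1)\)-blocks agree, and define \(\ell^r\) as in B.3. Off-diagonal residual covariances are invariant in both models, so
\[
\Omega^{(1)}_{[j-1]}\ell^1=\Omega^{(0)}_{[j-1]}\ell^0.
\]
With \(\Theta=(\Omega^{(0)}_{[j-1]})^{-1}\), this gives \(\ell^0=\ell^1+\Theta\operatorname{Diag}(\delta)\ell^1\). Consequently,
\[
\tilde\Delta_j-\Delta_j=\ell^0\cdot\bar R^{(0)}_{<j}-\ell^1\cdot\bar R^{(1)}_{<j}
=\sum_{c\in S,\,c<j}\ell^1_c\,g_c,
\qquad g_c=\Delta_c+\delta_c(\Theta\bar R^{(0)}_{<j})_c.\tag{10}
\]
The left side is supported on \(P_j\). If the \(g_c\) are linearly independent on the coordinates outside \(P_j\), then \(\ell^1_c=0\) for \(c\in S\), and \(\ell^0=\ell^1\). If this holds for every \(j\), the second part of Lemma B.1 finishes the proof.

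Let \(i(c)\) be distinct representatives of the sets (5). The minor of \((g_c)\) on these coordinates is a rational function of the parameters. Every skeleton allows zero reference slopes and means with \(\Omega^{(0)}=\mathrm{Id}\). At that point \(g_c=\Delta_c+\delta_cx_c\), and we can choose the permitted changes so that \(g_c=x_{i(c)}\). The minor is then \(\pm1\). It is therefore nonzero almost everywhere on every skeleton.

*Necessity.* Let \(j\) be the first index at which the condition fails, and let \(j'\) be the last element of \(S\) before \(j\). Take representatives for the condition at \(j'\), and add any element of \(P_{j'}\). This gives distinct representatives of the full sets \(P_c\), for \(c\in S\) with \(c<j\).

Choose the skeleton with zero reference slopes and means, in which the only free off-diagonal covariances are \(\Omega_{cj}\) for \(c<j\). Take Gaussian disturbances, and restrict to the open set where every permitted variance change is positive. With \(\omega_c=\Omega^{(0)}_{cc}\),
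\[
g_c=\Delta_c+(\delta_c/\omega_c)x_c
\]
is supported on \(P_c\). The representatives just found make these vectors independent almost everywhere. Their restrictions outside \(P_j\) are always dependent, because a nonzero maximal minor would give distinct representatives of (5). So there is a vector \(\lambda\), supported on \(S\cap[j-1]\), such that \(h=\sum_c\lambda_cg_c\) is nonzero and supported on \(P_j\). It can be chosen independently of the \(\Omega_{cj}\).

Alter only residual \(j\), using \(\ell^1_c=t\lambda_c\) and \(\ell^0_c=t\lambda_c(1+\delta_c/\omega_c)\). Its covariances with earlier residuals remain invariant, and those with later residuals remain zero. By (10), its drift becomes \(\Delta_j+th\). Its variance change becomes
\[
\tilde\delta_j=\delta_j-2t\sum_{c<j}\lambda_c\frac{\delta_c}{\omega_c}\Omega_{cj}
-t^2\sum_{c<j}\lambda_c^2\delta_c\Big(1+\frac{\delta_c}{\omega_c}\Big).
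\]
Choose \(t\neq0\) as follows.

- If \(j\in P_j\), take \(t\) small enough that \(\tilde\delta_j>0\).
- If \(j\notin P_j\) and all \(\lambda_c\delta_c\) vanish, any \(t\) gives \(\tilde\delta_j=0\).
- Otherwise \(\delta_j=0\), the second sum is positive, and the first is nonzero for almost every \((\Omega_{cj})_{c<j}\). Take the nonzero root of \(\tilde\delta_j=0\).

In every case the new residual covariances differ by a nonnegative diagonal matrix. They define a Gaussian model of the form (1) that respects the pattern and has the same observed laws. Its hybrids of \(x_{<j}\) are unchanged. By Lemma B.2, its node total for the score \(x_jh\) differs by \(t\,\bar{\mathbb E}[h^2]\ne0\). By Fubini's theorem, this happens on a set of positive measure. ∎

### B.6 Proof of Theorem 3.6

Regard \(D_c\) as a row vector, and let \(\kappa^{(r)}\) be the cumulant generating function of the observed \(x\). Multiply the residual map in (7) by \((R^{(0)})^{-1}\). Under hybrid \(U\), the vector \((\mathrm{Id}-\sum_{\mathtt F_c\in U}a_cD_c)x\) then has cumulant function
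\[
\kappa^{(0)}(s)+\sum_{\mathtt Q_c\in U}\psi_c(a_c\cdot s).
\]
It therefore suffices to identify the matrices \(a_cD_c\) and the functions \(\psi_c(a_c\cdot s)\). For the full coalition, with \(H=\mathrm{Id}-\sum_ca_cD_c\),
\[
\kappa^{(1)}(H^\top s)-\kappa^{(0)}(s)=\sum_c\psi_c(a_c\cdot s).\tag{11}
\]

*Identifying \(H\).* Let \(V\) be the orthogonal complement of the fault signatures. For \(w\in V\) we have \(H^\top w=w\). Three derivatives of (11) give
\[
\Gamma^{(1)}(H^\top s,w,w')=\Gamma^{(0)}(s,w,w'),\qquad s\in\mathbb R^d,\quad w,w'\in V.\tag{12}
\]
The competing model satisfies the same equation with \(\tilde H\) and \(\tilde V\). So the symmetric form \(\Gamma^{(1)}((H-\tilde H)^\top s,\cdot,\cdot)\) vanishes on \(V\cap\tilde V\), which has codimension at most \(2k\). A symmetric form that vanishes on a subspace of codimension \(q\) has rank at most \(2q\). Condition (6) now forces \(H=\tilde H\).

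*Separating the faults.* The third derivatives of (11) give
\[
\sum_c\gamma_ca_c^{\otimes3}=\sum_c\tilde\gamma_c\tilde a_c^{\otimes3}.
\]
A sum of \(k\) nonzero cubes of linearly independent vectors has tensor rank \(k\), and its decomposition into \(k\) rank-one terms is unique up to order (Harshman, 1970; Kruskal, 1977). The competing model therefore has \(k\) faults, with \(\tilde a_c\) proportional to \(a_c\) after relabeling.

Linear independence and \(H=\tilde H\) give \(a_cD_c=\tilde a_c\tilde D_c\). Evaluating (11) along a direction orthogonal to all signatures except \(a_c\) shows that \(\psi_c(a_c\cdot s)=\tilde\psi_c(\tilde a_c\cdot s)\).

*Genericity.* Consider the complex symmetric tensors that have a slice of rank at most \(4k\) in some direction \(v\ne0\). They form an algebraic set, because projection along projective space preserves Zariski-closed sets. We exhibit one tensor outside it.

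Take \(\sum_{i=1}^{d+4k}b_i^{\otimes3}\), where any \(d\) of the \(b_i\) are independent. Its slice \(\sum_i(b_i\cdot v)b_ib_i^\top\) has \(q\ge4k+1\) nonzero terms. If \(q\le d\), its rank is \(q\). Otherwise, Sylvester's inequality gives rank at least \(2d-q\ge d-4k>4k\).

The algebraic set is thus proper, and its real points have measure zero. Finally, \(\Gamma^{(1)}\) is an invertible affine function of the third cumulant of \(u\). ∎

### B.7 Proof of Theorem 4.1

We show inductively that \(\tilde e^{(r)}=Le^{(r)}\) for a common shear that fixes every fault. At step \(j\), the candidates are exactly
\[
\tilde e_j^{(r)}=e_j^{(r)}+\ell^r\cdot e_{<j}^{(r)}.
\]
By (2), the cross-cumulants of \(e_j\) with earlier residuals are invariant. The cumulant equations of Step 1 therefore reduce to the two equations in (3). In particular, \(\ell^0=\ell^1=0\) is feasible.

For any solution, (N3) gives \(\ell^0=\ell^1=\ell\). The equations then give \(\delta_c\ell_c=\gamma_c\ell_c=0\), so \(\ell_c=0\) at reshaping faults. The drift constraint and (4) give \(\ell_c=0\) at rigid faults, as in B.3.

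Hence \(\tilde\delta=\delta\). Since \(\operatorname{Var}\varepsilon_c^{(0)}\ge\delta_c^-\),
\[
\tilde\Omega^{(0)}-\operatorname{Diag}(\delta^-)=L\{\Omega^{(0)}-\operatorname{Diag}(\delta^-)\}L^\top\succeq0.
\]
So Step 2 is feasible. By Lemma B.1, the augmented SCM has the true hybrid means and covariances of \(x\). Its additional players are null and do not affect the other Shapley values.

Each of the \(d\) stages transforms two third-order tensors and solves \(O(d^2)\) equations in \(O(d)\) unknowns. Each stage costs \(O(d^4)\), as does Step 4. ∎

### B.8 Marginalization and proof of Theorem 4.3

**Lemma B.4.** *Let \(J\supseteq I\). Let \(A_J\) be the shear with columns \(a_c|_J\) at the faults and unit columns elsewhere. Then \(x_J\) follows a linear model \(M_J\) with reference residual matrix \(A_J^{-1}\) and the same \(D_c\) and \(\psi_c\). Its hybrids are the marginals of the original hybrids. Any linear form of \(x\) may be appended as a last, nonfaulty variable.*

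*Proof.* In every hybrid,
\[
x=\sum_{c\text{ fault}}a_c\big(\mathbf 1\{\mathtt F_c\in U\}D_cx+\varepsilon_c^U\big)+\xi .
\]
Here \(\xi\) has a fixed law and is independent of the displayed noises, and \(D_cx\) involves only \(x_I\). Restrict this equation to \(J\) and multiply by \(A_J^{-1}\), using \(A_J^{-1}a_c|_J=\mathbf i_c\). An appended linear form satisfies the same equation, with signature entries obtained by applying the form to \(a_c\). ∎

*Concentration.* We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). It implies that an average of \(n\) independent centered variables with bounded sub-Weibull norm of order \(2/3\) is \(O(\sqrt{t/n}+t^{3/2}/n)\) in absolute value, with probability at least \(1-2e^{-t}\). Products of at most three sub-Gaussian variables have this tail.

Take \(t\) to be a large multiple of \(\log(2d)\), and apply a union bound over the \(O(d^3)\) moments. For suitable \(c_0\), the true model is feasible with probability at least \(1-1/d\). On this event, the selected moments of the true and fitted models differ by at most \(2\eta\).

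*Stability.* Below, constants depend only on \((s,b)\). Let \(\tilde I\) be the corresponding set for the fitted model. Fix \(i\), and apply Lemma B.4 to both models with \(J=I\cup\tilde I\) and \(w_i^\top x\) appended.

The two submodels have at most \(2s+1\) variables. Their residual matrices and the inverses of these matrices are bounded. Hence \(\tilde R^{(r)}=L^{(r)}R^{(r)}\) for bounded shears with bounded inverses.

The fitted residuals have invariant cross-cumulants under the fitted laws. Under the true laws, those of orders two and three are therefore invariant up to \(O(\eta)\). Suppose the leading \((j-1)\)-blocks of \(L^{(0)}\) and \(L^{(1)}\) differ by \(O(\eta)\). Removing these blocks, as in the exact argument, gives
\[
\Omega^{(1)}\ell^1-\Omega^{(0)}\ell^0=O(\eta),\qquad
C^{(1)}(\ell^1,\cdot,\cdot)-C^{(0)}(\ell^0,\cdot,\cdot)=O(\eta)
\]
on the first \(j-1\) coordinates. These coordinates never include the appended variable, so Assumption 4.2(4) gives \(\ell^1-\ell^0=O(\eta)\). It follows that \(\delta_c\ell_c^1\) and \(\gamma_c\ell_c^1\) are \(O(\eta)\). By Assumption 4.2(3), \(\ell_c^1=O(\eta)\) at every true fault.

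After at most \(2s+1\) steps, \(L^{(r)}=L+O(\eta)\) for a common shear \(L\) that fixes all true faults. The fitted residual matrices and residual cumulants of order at most three are thus within \(O(\eta)\) of the true ones transformed by \(L\). In particular,
\[
(\tilde\delta_j,\tilde\gamma_j)=(\delta_j,\gamma_j)+O(\eta).
\]
For large \(c_1\), Assumption 4.2(3), applied to both models, makes their fault sets equal.

*Attribution.* By the calculation in Lemma B.1, transforming by \(L\) preserves all hybrid means and covariances. These are polynomials in a bounded number of bounded parameters. So the first two moments of \(w_i^\top x\) differ by \(O(\eta)\) between the true and fitted models, uniformly over coalitions and \(i\).

Expanding \(W\) in its eigenbasis, every coalition value differs by \(O((\|W\|_*+\|z\|_2)\eta)\). Each Shapley value is an average of differences of coalition values, and at most \(2s\) players are non-null. This proves the bound. ∎
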